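# The Privacy Cost of Nash Equilibrium in Large Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether Nash equilibria of large games can be computed under joint differential privacy, and whether every large game has a mediator that players are willing both to inform truthfully and to obey. Both questions were raised by Cummings, Kearns, Roth and Wu in 2015. For $n$-player games in which one player changes another's utility by at most $1/n$, we give a private algorithm that finds a pure Nash equilibrium with error $\tilde O(n^{-1/2}\log^{3/2}|\mathcal T|)$, where $\mathcal T$ is the type space. No further structure is assumed. Some restriction on types is necessary: without one, a constant error is unavoidable, even with a constant number of actions and unlimited computation. This separates Nash from correlated equilibrium. Mediators survive the impossibility: for arbitrary types and at most $\sqrt n$ actions, we construct a polynomial-time mediator under which the gain from lying and disobeying tends to zero.

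## 1 Introduction

Many strategic interactions involve a large population in which no individual matters much to any other, as in commuting or trading in a thick market. Participants know their own preferences but little about anyone else's, so they cannot work out an equilibrium themselves. A *mediator* can help by collecting preferences and recommending actions. It is *weak* if it cannot make payments, verify reports, compel participation or enforce its advice.

Kearns, Pai, Roth and Ullman [KPRU14] linked mediation to *joint differential privacy*, which requires that one player's report barely affect the advice given to everyone else. They showed how to compute approximate correlated equilibria of large games under this constraint. This yields a mediator when reports can be verified. It does not yield a weak one, because a player may lie in order to obtain a more informative recommendation and then disobey it. Rogers and Roth [RR14] observed that a private algorithm for *Nash* equilibrium excludes such double deviations, and gave one for congestion games. Cummings, Kearns, Roth and Wu [CKRW15] treated aggregative games, and singled out the general case as the main open problem in this line of work:

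> Does every large game have a weak mediator? Can a Nash equilibrium of every large game be computed under joint differential privacy, even with unlimited running time?

The existing algorithms add noise to a process that converges quickly, or search over a low-dimensional aggregate. General large games offer neither option.

Our approach has a parallel in a different subject. To learn Markov equilibria of an unknown stochastic game, Daskalakis, Golowich and Zhang [DGZ22] work in stages. Each stage solves, from scratch, an *intermediate game* that fills in whatever is not yet known, and tries the solution in the real game. The trial either certifies the solution or enlarges the record of what is known. The successive solutions need not converge, since the number of stages is bounded by the capacity of the record. They use this loop to bound the number of samples. We use a similar one to bound privacy loss: if the record is public, solving the intermediate game costs no privacy, however hard it is, and only the trials must be paid for.

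**Overview of results.** We answer both questions; see Table 1.

- Theorem 4.1 computes a Nash equilibrium privately in any large game, with error polylogarithmic in the numbers of types and actions. Corollary 4.2 turns it into a weak mediator.
- Theorem 3.1 shows that largeness alone is not enough. With unrestricted types, no private mechanism achieves error below an absolute constant.
- Theorem 4.3 shows that weak mediators nevertheless exist for arbitrary types, and can run in polynomial time. Their recommendations are correlated.

| | $\log\lvert\mathcal T\rvert\le n^{1/3-\Omega(1)}$ | Unrestricted types |
|---|---|---|
| Private correlated equilibrium | Yes [KPRU14] | Yes [KPRU14] |
| Private Nash equilibrium | **Yes (Theorem 4.1)** | **No (Theorem 3.1)** |
| Weak mediator | **Yes (Corollary 4.2)** | **Yes (Theorem 4.3)** |

*Table 1: Is vanishing error achievable in all $(1/n)$-large games with a constant number of actions?*

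Appendix A discusses earlier work and the origins of our tools.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The standard basis vector indexed by $z$ is $e_z$, and $\Delta([k])$ is the set of distributions on $[k]$.

## 2 Problem Formulation & Preliminaries

### 2.1 Large games

A game has $n\ge2$ players, $k\ge2$ actions, a type space $\mathcal T$, and public utility functions $u_i:\mathcal T\times[k]^n\to[0,1]$. Player $i$ privately holds a type $t_i$ and receives $u_i(t_i,a)$ at the action profile $a$. We write $u_i(t_i,b,a_{-i})$ when her action is replaced by $b$.

The game is **$\lambda$-large** if, for all $i\ne j$ and all types, changing $a_j$ changes $u_i$ by at most $\lambda$. The standard case is $\lambda=O(1/n)$.

The *regret* of player $i$ at $a$ is $\max_b u_i(t_i,b,a_{-i})-u_i(t_i,a)$. The profile is a pure **$\alpha$-Nash equilibrium** if every regret is at most $\alpha$.

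### 2.2 Privacy and mediators

A randomized map $M$ on $\mathcal T^n$ is $(\varepsilon,\delta)$-*differentially private* (DP) if
$$\Pr[M(t)\in X]\le e^\varepsilon\Pr[M(t')\in X]+\delta$$
for every event $X$ and all $t,t'$ that differ in one coordinate.

**Definition 2.1** ([KPRU14]). A mechanism $M:\mathcal T^n\to[k]^n$ is $(\varepsilon,\delta)$-*jointly differentially private* (JDP) if for all $t$, $i$, $\tau\in\mathcal T$ and $X\subseteq[k]^{n-1}$,
$$\Pr[M(t)_{-i}\in X]\le e^\varepsilon\Pr[M(\tau,t_{-i})_{-i}\in X]+\delta .$$

**Definition 2.2.** A mechanism $M$ is an *$\eta$-weak mediator* if for all $t$, $i$, $\tau\in\mathcal T$ and $f:[k]\to[k]$,
$$\mathbb E_{a\sim M(\tau,t_{-i})}\,u_i(t_i,f(a_i),a_{-i})\le\mathbb E_{a\sim M(t)}\,u_i(t_i,a)+\eta. \tag{1}$$

The mediator assigns a fixed default type to a player who opts out, so opting out is the case of a constant $f$. Thus (1) says that participating, reporting truthfully and obeying is an $\eta$-approximate ex-post equilibrium. No prior on types is involved.

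### 2.3 Standard tools

**Fact 2.3** (Exponential mechanism [MT07, DR14]). Let $\mathcal O$ be finite, and suppose each score $g(o,t)$ changes by at most $\lambda$ when one coordinate of $t$ changes. Drawing $o\in\mathcal O$ with probability proportional to $\exp(\varepsilon_0g(o,t)/(2\lambda))$ is $(\varepsilon_0,0)$-DP. With probability at least $1-\beta$, the score drawn is within $(2\lambda/\varepsilon_0)\ln(|\mathcal O|/\beta)$ of the maximum.

**Fact 2.4** (Composition [DRV10, DR14]). Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. An adaptive composition of at most $R$ mechanisms, each $(\varepsilon/\sqrt{8R\ln(1/\delta)},0)$-DP, is $(\varepsilon,\delta)$-DP.

**Fact 2.5** (Hedge [CL06, Theorem 2.2]). The Hedge algorithm, tuned for $B$ steps, chooses each distribution as a function of the earlier gain vectors. On every sequence of $B$ gain vectors in $[0,1]^k$, its average gain is at least that of the best fixed action minus $\sqrt{\ln k/(2B)}$.

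## 3 An Impossibility Result for Unrestricted Types

The error of the efficient correlated equilibrium algorithm of [KPRU14] does not depend on the type space. Our first theorem rules out such a guarantee for Nash equilibrium.

**Theorem 3.1.** For every $\varepsilon>0$ there is an integer $k$ such that for every $n\ge10^8$ there is a $(1/n)$-large game, with $n$ players, $k$ actions and finitely many types, that has the following property. For every $(\varepsilon,10^{-4})$-JDP mechanism $M$ there is a type profile $t$ with
$$\Pr\big[\text{all but at most }n/500\text{ players have regret at most }10^{-8}\text{ at }M(t)\big]\le 1/5 .$$

In particular, $M$ cannot reliably output a $10^{-8}$-Nash equilibrium. For fixed $\varepsilon$, the game has $\log\log|\mathcal T|=O(n)$. We have not optimized the constants.

### 3.1 Proof overview for Theorem 3.1

We hide a directed path of exponential length. Each player's type is a copy of the path from which a small constant fraction of the edges has been erased at random. An action profile encodes a few vertices. The utilities push these vertices along the path, as far as each player knows it.

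The path is so long that some edges are erased from every copy. The reports therefore show many disconnected pieces, and even an unrestricted algorithm cannot tell which piece comes last. On the other hand, a private mechanism cannot select a location at which unusually many players have erasures. At the location it selects, almost everyone behaves as though she knew the whole path. An equilibrium of this kind must encode the true end of the path, which the reports do not reveal.

## 4 A Private Nash Algorithm and a General Mediator

### 4.1 The SolveAndTest algorithm

Let $2\le|\mathcal T|<\infty$. A *plan* is a map $\sigma:[n]\times\mathcal T\to\Delta([k])$, which gives a mixed action to every possible type of every player. For $\ell=(i,\tau,b)\in[n]\times\mathcal T\times[k]$ and $s\in\mathcal T^n$, define
$$Q^\sigma_\ell(s)=\mathbb E\,u_i(\tau,b,a_{-i}),\qquad a_j\sim\sigma(j,s_j)\text{ independently for }j\ne i.$$

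Our public record is a set $C\subseteq\mathcal T^n$ of type profiles that have not been excluded. The intermediate game replaces each unknown payoff by its median over the record:
$$m^C_\ell(\sigma)=\text{the }\lceil|C|/2\rceil\text{-th smallest of the values }Q^\sigma_\ell(s),\ s\in C.$$
We say that $\sigma$ *solves* $C$ if every $\sigma(i,\tau)$ is supported on $\arg\max_b m^C_{(i,\tau,b)}(\sigma)$. Every nonempty $C$ has a solution (Lemma 6.1). Fix one, $\sigma_C$, for each $C$, independently of the input.

Given $\varepsilon,\delta,\beta$, set
$$R=\lfloor n\log_2|\mathcal T|\rfloor+1,\qquad \varepsilon_0=\frac{\varepsilon}{\sqrt{8R\ln(1/\delta)}},\qquad \xi=\frac{2\lambda}{\varepsilon_0}\ln\frac{2R(2nk|\mathcal T|+1)}{\beta}.$$

**Algorithm 1 (SolveAndTest).** On input $t$, initialize $C=\mathcal T^n$.

1. *Solve.* Let $\sigma=\sigma_C$.
2. *Test.* Run the exponential mechanism with parameter $\varepsilon_0$ on the following outcomes:
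   - $\mathsf{stop}$, with score $2\xi$;
   - each pair $(\ell,\omega)$ with $\omega\in\{-1,1\}$, with score $\omega\,(Q^\sigma_\ell(t)-m^C_\ell(\sigma))$.
3. *Update.* If the outcome is a pair $(\ell,\omega)$, let
$$C'=\{s\in C:\ \omega\,(Q^\sigma_\ell(s)-m^C_\ell(\sigma))>0\}.$$
If $C'\neq\emptyset$, replace $C$ by $C'$ and begin a new stage at step 1.
4. *Output.* If the outcome is $\mathsf{stop}$, or if $C'=\emptyset$, draw $a_i\sim\sigma(i,t_i)$ independently for all $i$ and return $a$.

### 4.2 Guarantee for SolveAndTest

**Theorem 4.1.** Let $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1/2]$. In every $\lambda$-large game with finite type space, Algorithm 1 is $(\varepsilon,\delta)$-JDP. On every input, with probability at least $1-\beta$, it returns a pure $\alpha$-Nash equilibrium, where
$$\alpha=O\!\left(\frac{\lambda\sqrt{n\log|\mathcal T|\,\log(1/\delta)}}{\varepsilon}\,\log\frac{nk|\mathcal T|}{\beta}\right).$$

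For $\lambda=\Theta(1/n)$, the dependence on $n$ matches, up to logarithms, the lower bound that [KPRU14] proved even for coarse correlated equilibria. The algorithm is not computationally efficient.

**Corollary 4.2.** Every $\lambda$-large game with finite type space has an $\eta$-weak mediator with
$$\eta=O\big(\sqrt\lambda\,n^{1/4}\log(nk|\mathcal T|)+1/n\big).$$
Its recommendations form a pure $\eta$-Nash equilibrium with probability at least $1-1/n$.

### 4.3 Proof overview for Theorem 4.1

If the test returns $\mathsf{stop}$, the real payoffs under $\sigma$ are close to those of the intermediate game, so $\sigma$ is nearly an equilibrium of the real game. Otherwise the test places the true profile strictly on one side of a median, which halves the record. There are thus at most $R$ stages, no matter how the solution moves between them. Each stage reads the input once, through scores of sensitivity $\lambda$. Composition then leads to an error of about $\lambda\sqrt R$.

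### 4.4 A weak mediator for arbitrary types

By Theorem 3.1, a mediator for arbitrary types cannot be obtained from private Nash equilibria. We instead limit what a player can learn by lying. For this we use the multiscale learner introduced for swap regret in [DDFG24, PR24].

Fix integers $B\ge2$ and $D\ge1$, and let $H=B^D$. For $0\le d\le D$, divide $[H]$ into $B^d$ consecutive intervals of equal length, called *depth-$d$ blocks*.

**Algorithm 2 (TreeMediator).** On input $t$, simulate $H$ rounds. Each player $j$ has $D$ copies of Hedge, indexed by $d=0,\dots,D-1$. Copy $d$ restarts at the beginning of each depth-$d$ block and treats its $B$ sub-blocks as its steps. Let $p_j^{r,d}$ be its distribution in round $r$. In that round:

1. Draw $a_j^r\sim\frac1D\sum_d p_j^{r,d}$, independently for all $j$.
2. For all $j$ and $b$, draw an independent bit $z_j^r(b)$ with mean $\frac14+\frac12u_j(t_j,b,a^r_{-j})$.

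When a copy finishes a step, it receives as its gain vector the average of $z_j^r$ over that step. At the end, return $a^r$ for a uniformly random $r\in[H]$. Player $j$ sees only $a_j^r$.

**Theorem 4.3.** In every $\lambda$-large game, with any type space, Algorithm 2 is an $\eta$-weak mediator for
$$\eta=\frac1D+\sqrt{\frac{8\ln k}{B}}+\lambda\sqrt{nkB^D}.$$
In particular:

- If $\lambda=O(1/n)$ and $k\le\sqrt n$, one obtains $\eta=O(\log\log n/\log n)$ in polynomial time, given an oracle for the utilities.
- If $k$ is fixed, one obtains $\eta\to0$ whenever $\lambda=o(n^{-1/2})$.

Whatever a player reports, copy $d$ is constant on blocks of depth $d+1$. If she reports truthfully, it nearly matches the best action on each block of depth $d$. Lying is therefore worth at most one additional level of resolution, and these gains telescope over $d$.

## 5 Proofs for Section 3

Section 5.1 associates a continuous map with each partial path. Section 5.2 encodes its domain in action profiles, Section 5.3 defines the game, and Section 5.4 applies privacy. We use the constants
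$$\kappa=\tfrac1{500},\qquad S=\tfrac2\kappa=1000,\qquad \zeta=\tfrac{\kappa^2}{2},\qquad \rho=\frac1{\lceil10^8e^\varepsilon\rceil},\qquad k=\lceil(4/\rho)^{1/\zeta}\rceil.$$
Let $N=100\rho^{-n}$ and $Z=\{0,\dots,N\}$.

### 5.1 A map that follows a path

A **type** is a set $E$ of directed edges on $Z$ that form vertex-disjoint paths. Isolated vertices count as paths. There are at most $(N+1)^{N+1}$ types.

Let $\mathcal W=\{w\in\mathbb R_{\ge0}^Z:\|w\|_1\le1\}$. For a type $E$ and $w\in\mathcal W$, let $\mu(w)$ be the largest total weight on a single vertex or on the two endpoints of an edge of $E$.

Suppose that $\mu(w)\ge0.7$, and put $h_z=(w_z-0.3)_+$. Every vertex outside a maximizing vertex or edge has weight at most $0.3$. Hence $h$ is supported on that vertex or edge, and $\|h\|_1\ge0.1$. Let $(v_0,\dots,v_L)$ be the maximal path of $E$ that contains $\operatorname{supp}h$, and define
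$$x(w)=\frac{\sum_i i\,h_{v_i}}{\|h\|_1}.$$
Let $\gamma$ be the piecewise linear curve with $\gamma(i)=e_{v_i}$ for $i=0,\dots,L$, extended to be constant on $(-\infty,0]$ and on $[L,\infty)$.

Let $\theta$ rise linearly from $0$ to $1$ on $[0.7,0.8]$, and let $\psi$ rise linearly from $-1$ to $1$ on $[0.8,0.9]$. Extend both continuously by constants. Define
$$F_E(w)=(1-\theta(\mu))\,e_0+\theta(\mu)\,\gamma\big(x+\psi(\mu)\big),$$
where $\mu=\mu(w)$ and $x=x(w)$. When $\mu(w)<0.7$, set $F_E(w)=e_0$. In all cases $F_E(w)$ is a probability vector with at most three nonzero entries.

**Lemma 5.1.** The map $F_E$ is $100$-Lipschitz in the $\ell_1$ norm.

*Proof.* Since $\mathcal W$ is convex, it suffices to prove this near each point $w$. The function $\mu$ is $1$-Lipschitz, so if $\mu(w)<0.7$ then $F_E$ is locally constant.

Otherwise some vertex $v_i$ has weight at least $0.35$, and it belongs to $\operatorname{supp}h$ throughout a neighborhood of $w$. At all points of this neighborhood with $\mu\ge0.7$, the same path is used, and
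$$x=i+\frac{h_{v_{i+1}}-h_{v_{i-1}}}{\|h\|_1},$$
where a missing neighbor contributes zero. The numerator and denominator are $1$-Lipschitz, the ratio lies in $[-1,1]$, and the denominator is at least $0.1$. So $x$ is $20$-Lipschitz on these points.

The Lipschitz constants of $\theta$, $\psi$ and $\gamma$ are at most $10$, $20$ and $2$. For two points with $\mu\ge0.7$, this gives the constant $2\cdot10+2(20+20)=100$. If one of the two points has $\mu<0.7$, the images differ by at most twice the value of $\theta$ at the other point, which gives the constant $20$. ∎

For the rest of Section 5, $E^*$ denotes a path $(\pi_0,\dots,\pi_N)$ through all of $Z$ with $\pi_0=0$.

**Lemma 5.2.** If $E\subseteq E^*$ contains every edge of $E^*$ that meets $\operatorname{supp}w$, then $F_E(w)=F_{E^*}(w)$.

*Proof.* The omitted edges have weight zero, so $\mu(w)$ is the same for both types. If $\mu(w)\ge0.7$, then $x$ marks the same point on the vertex or edge that supports $h$. Since $|\psi|\le1$, the value $\gamma(x+\psi)$ depends only on the edges that meet $\operatorname{supp}h$. These edges are the same in $E$ and $E^*$. ∎

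**Lemma 5.3.** If $\|F_{E^*}(w)-w\|_1\le0.1$, then $w_{\pi_N}\ge0.9$.

*Proof.* Write $y=F_{E^*}(w)$. We first note:

($*$) If $y$ is supported on a vertex or an edge, then $\mu(w)\ge0.9$.

If $\mu(w)\le0.7$, then $y=e_0$, contradicting ($*$). So $x$ is defined. A vertex with $w_z>0.3$ has $y_z>0$, and therefore $x$ is a weighted average of positions in $\operatorname{supp}y$.

Suppose that $\mu(w)\le0.8$, so that $y$ is a mixture of $e_0$ and $\gamma(x-1)$. If $x\le1$, then $y=e_0$, contradicting ($*$). If $x>1$, every position in $\operatorname{supp}y$ is less than $x$, which is impossible.

Hence $\mu(w)>0.8$ and $y$ lies on the curve $\gamma$. By ($*$) we have $\mu(w)\ge0.9$, so $y=\gamma(x+1)$. If $x+1\le N$, every position in $\operatorname{supp}y$ exceeds $x$, which is again impossible. Thus $y=e_{\pi_N}$, and the claim follows. ∎

### 5.2 Encoding vertices by action profiles

Choose words $c_z\in[k]^n$, for $z\in Z$, so that any two agree in at most $\zeta n$ coordinates. This can be done greedily. Each chosen word excludes at most $2^nk^{(1-\zeta)n}$ words, so we obtain at least $(k^\zeta/2)^n\ge(2/\rho)^n\ge N+1$ of them.

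For an action profile $a$, define
$$A_z(a)=\tfrac1n\,|\{l:a_l=c_z(l)\}|,\qquad w_z(a)=(A_z(a)-\kappa)_+ .$$
Define $w^j(a_{-j})$ in the same way, but omitting $l=j$ from the count.

**Lemma 5.4.** The vectors $w(a)$ and $w^j(a_{-j})$ lie in $\mathcal W$ and have fewer than $S$ nonzero entries. Moreover $\|w-w^j\|_1\le S/n$, and changing one action changes $w^j$ by at most $2S/n$ in $\ell_1$.

*Proof.* By inclusion–exclusion, any $r$ vertices satisfy $\sum A_z\le1+r^2\zeta/2$. If $S$ vertices had $A_z>\kappa$, this would give $2<1+S^2\zeta/2=2$. So the support of $w$ has size $r<S$, and
$$\|w\|_1\le1+r^2\zeta/2-r\kappa\le1.$$
The same conclusions hold for $w^j$, because $0\le w^j\le w$. The last two claims follow because omitting or changing one action changes each entry by at most $1/n$. ∎

### 5.3 The game

A probability vector $y$ on $Z$ divides $[0,1]$ into the intervals
$$I_z(y)=\Big[\sum_{z'<z}y_{z'},\ \sum_{z'\le z}y_{z'}\Big].$$
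Player $j$, with type $E$, forms $y^j=F_E(w^j(a_{-j}))$. She wants to play the $j$-th symbol of the vertex whose interval contains $j/n$. Formally, her loss from action $b$ is
$$L_j(b)=\min\Big(\{1\}\cup\{\operatorname{dist}(j/n,I_z(y^j)):c_z(j)=b\}\Big),$$
and her utility is
$$u_j(E,a)=\frac{1-L_j(a_j)}{200S}.$$

By Lemmas 5.1 and 5.4, another player's action moves $y^j$ by at most $200S/n$ in $\ell_1$. It therefore moves every interval endpoint and every loss by at most that amount. So the game is $(1/n)$-large.

Some action always has loss zero. Hence player $j$ has regret at most $10^{-8}=\kappa/(200S)$ exactly when $L_j(a_j)\le\kappa$.

Now suppose that the types $E_1,\dots,E_n$ are subsets of $E^*$. Call player $j$ *informed at $a$* if $E_j$ contains every edge of $E^*$ that meets $\operatorname{supp}w^j(a_{-j})$.

**Lemma 5.5.** Suppose that at most $\kappa n$ players are uninformed at $a$, and at most $\kappa n$ have regret above $10^{-8}$. Then $w_{\pi_N}(a)\ge0.9$.

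*Proof.* Let $w=w(a)$ and $y=F_{E^*}(w)$. The intervals $I_z(y)$ have at most four distinct endpoints in total. Call $j$ *regular* if she is informed, her regret is at most $10^{-8}$, and $j/n$ is more than $2\kappa$ from every endpoint. At most $2\kappa n+4(4\kappa n+1)\le19\kappa n$ players are not regular.

Let $j$ be regular. By Lemmas 5.1, 5.2 and 5.4,
$$\|y^j-y\|_1\le100S/n\le\kappa.$$
Her loss is at most $\kappa$, so some $z$ satisfies $a_j=c_z(j)$ and $\operatorname{dist}(j/n,I_z(y))\le2\kappa$. Since $j/n$ is far from all endpoints, $z$ is the unique vertex whose interval contains $j/n$.

For $z\in\operatorname{supp}y$, remove the left endpoint from $I_z(y)$. The resulting intervals are disjoint, and the one for $z$ contains at least $ny_z-1$ of the points $j/n$. Every regular player among them counts toward $A_z$. Using $w_z\ge A_z-\kappa$ and summing over the at most three vertices of $\operatorname{supp}y$, we get
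$$\sum_z(y_z-w_z)_+\le\frac3n+19\kappa+3\kappa\le23\kappa .$$
As $\|w\|_1\le1=\|y\|_1$, it follows that $\|y-w\|_1\le46\kappa<0.1$. Now apply Lemma 5.3. ∎

### 5.4 Completion of the proof of Theorem 3.1

Draw $E^*$ uniformly among the paths through $Z$ that start at $0$. Given $E^*$, form each $E_j$ by deleting each edge with probability $\rho$, independently across edges and players. Let $t=(E_1,\dots,E_n)$ and $a\sim M(t)$. Note that the game, and hence $M$, does not depend on $E^*$.

*Few players are uninformed.* Fix $j$, and condition on $E^*$ and $t_{-j}$. For $E\subseteq E^*$, let $X_E$ be the set of $a_{-j}$ at which player $j$ would be uninformed if her type were $E$. Joint privacy gives
$$\Pr[M(E,t_{-j})_{-j}\in X_E]\le e^\varepsilon\Pr[M(\emptyset,t_{-j})_{-j}\in X_E]+10^{-4}.$$
Average this over $E=E_j$. On the right, the output is independent of $E_j$, and at most $2S$ edges of $E^*$ meet $\operatorname{supp}w^j$. Therefore
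$$\Pr[j\text{ is uninformed}]\le2S\rho e^\varepsilon+10^{-4}\le\kappa/10 .$$
By Markov's inequality, more than $\kappa n$ players are uninformed with probability at most $0.1$.

*The end of the path cannot be found.* Let $K$ be the number of edges deleted from all $n$ types. It is binomial with mean $N\rho^n=100$, so $\Pr[K<50]\le0.04$ by Chebyshev's inequality.

The union $\bigcup_jE_j$ consists of $K+1$ maximal paths, one of which starts at $0$. The values of $E^*$ consistent with $t$ correspond to the $K!$ orderings of the other pieces. Each gives $t$ the same likelihood, namely $\prod_j(1-\rho)^{|E_j|}\rho^{N-|E_j|}$. So, given $t$ with $K\ge1$, the vertex $\pi_N$ is uniform on $K$ candidates and independent of $a$. At most one vertex has $w_z(a)\ge0.9$, and hence
$$\Pr[w_{\pi_N}(a)\ge0.9]\le0.04+1/50=0.06.$$

By Lemma 5.5, the probability that at most $\kappa n$ players have regret above $10^{-8}$ is at most $0.1+0.06<1/5$. This is an average over $t$, so the bound holds for some $t$. ∎

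## 6 Proofs for Section 4

### 6.1 The intermediate game

**Lemma 6.1.** Every nonempty $C\subseteq\mathcal T^n$ is solved by some plan.

*Proof.* Each $Q^\sigma_\ell(s)$ is a polynomial in $\sigma$. An order statistic of finitely many continuous functions is continuous, so each $m^C_\ell$ is continuous. Map $\sigma$ to the set of plans $\sigma'$ for which every $\sigma'(i,\tau)$ is supported on $\arg\max_b m^C_{(i,\tau,b)}(\sigma)$. This correspondence on the compact convex set of plans has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which solves $C$. ∎

**Lemma 6.2.** Algorithm 1 runs for at most $R$ stages and is $(\varepsilon,\delta)$-JDP.

*Proof.* At most half of the values lie strictly above a median, and at most half lie strictly below it. So $|C'|\le|C|/2$. Since $2^{-R}|\mathcal T|^n<1$, no stage follows stage $R$.

At each stage, $C$ and $\sigma_C$ are determined by the earlier test outcomes. Given those outcomes, the scores depend on $t$ only through the values $Q^\sigma_{(i,\tau,b)}(t)$. Such a value does not depend on $t_i$. Changing $t_j$, for $j\ne i$, changes only the law of $a_j$, and so changes the value by at most $\lambda$.

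By Facts 2.3 and 2.4, the sequence of test outcomes is $(\varepsilon,\delta)$-DP, and hence so is the final plan $\sigma$. For each $i$, the vector $a_{-i}$ is generated from $\sigma$, $t_{-i}$ and fresh randomness. This gives Definition 2.1. ∎

### 6.2 Completion of the proof of Theorem 4.1

Privacy is Lemma 6.2. By Fact 2.3 and a union bound over stages, with probability at least $1-\beta/2$ every test returns an outcome whose score is within $\xi$ of the maximum. Assume this event.

The maximum score is at least $2\xi$, so any pair $(\ell,\omega)$ that is returned has score at least $\xi>0$. By induction, $t$ survives every update. The set $C'$ is therefore never empty, and the last stage returns $\mathsf{stop}$. At that stage all scores are at most $3\xi$, that is,
$$|Q^\sigma_\ell(t)-m^C_\ell(\sigma)|\le3\xi\quad\text{for all }\ell.$$
Since $\sigma$ solves $C$, every $a_i$ in the support of $\sigma(i,t_i)$ and every action $b$ satisfy
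$$Q^\sigma_{(i,t_i,b)}(t)\le m^C_{(i,t_i,b)}(\sigma)+3\xi\le m^C_{(i,t_i,a_i)}(\sigma)+3\xi\le Q^\sigma_{(i,t_i,a_i)}(t)+6\xi. \tag{2}$$

Now condition on $\sigma$. For fixed $i$ and $b$, the quantity $u_i(t_i,b,a_{-i})$ is a function of independent actions, each of which can change it by at most $\lambda$. McDiarmid's inequality gives
$$\Pr\big[|u_i(t_i,b,a_{-i})-Q^\sigma_{(i,t_i,b)}(t)|>\nu\big]\le2e^{-2\nu^2/(n\lambda^2)}.$$
Take $\nu=\lambda\sqrt{(n/2)\ln(4nk/\beta)}$. With probability at least $1-\beta/2$, all $nk$ of these differences are at most $\nu$. By (2), every regret is then at most $6\xi+2\nu$, which is the stated bound. ∎

### 6.3 Proof of Corollary 4.2

We follow the argument of [RR14]. Let $M$ be Algorithm 1, and put $g(a_{-i})=\max_bu_i(t_i,b,a_{-i})\in[0,1]$. The left side of (1) is at most $\mathbb E_{M(\tau,t_{-i})}\,g$. Integrating the privacy inequality over the level sets of $g$, and then applying Theorem 4.1, we obtain
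$$\mathbb E_{M(\tau,t_{-i})}\,g\le\mathbb E_{M(t)}\,g+2\varepsilon+\delta\le\mathbb E_{M(t)}\,u_i(t_i,a)+\alpha+\beta+2\varepsilon+\delta .$$
Set $\beta=\delta=1/n$ and $\iota=\ln(nk|\mathcal T|)$, so that $\alpha=O(\lambda\sqrt n\,\iota^2/\varepsilon)$. Choosing $\varepsilon=\sqrt\lambda\,n^{1/4}\iota$ proves the corollary. If this value exceeds $1$, the claim is trivial. ∎

### 6.4 Proof of Theorem 4.3

Fix $t$, a player $i$, a report $\tau$ and a map $f$. Write $\mathbb E$ for expectation on input $t$, and $\mathbb E'$ for expectation on input $(\tau,t_{-i})$. Let $W=(a_j^r,z_j^r)_{j\ne i,\,r\in[H]}$ be the history of the other players.

In both runs, define $y^r(b)=u_i(t_i,b,a^r_{-i})$ using the *true* type $t_i$. For $0\le d\le D$, let
$$\Phi_d=\frac1H\sum_{I\text{ of depth }d}\ \max_b\sum_{r\in I}y^r(b).$$
Each $\Phi_d$ is a function of $W$ with values in $[0,1]$, and it is the same function in both runs.

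**Lemma 6.3.** The two laws of $W$ have total variation distance at most $\lambda\sqrt{nkH}$.

*Proof.* Condition on the part of $W$ before round $r$. It determines $p_j^{r,d}$ for all $j\ne i$, so $a^r_{-i}$ has the same conditional law in both runs.

Condition also on $a^r_{-i}$. In either run, the law of $(z^r_j)_{j\ne i}$ is a mixture of the same product measures $P_1,\dots,P_k$, indexed by the value of $a_i^r$. Corresponding bits of $P_b$ and $P_{b'}$ have means $p,q\in[1/4,3/4]$ with $|p-q|\le\lambda/2$. Their KL divergence is at most
$$\frac{(p-q)^2}{q(1-q)}\le\frac{4\lambda^2}3.$$
Thus $\mathrm{KL}(P_b\|P_{b'})\le4nk\lambda^2/3$. By joint convexity, the same bound holds for any two mixtures.

By the chain rule, the divergence between the two laws of $W$ is at most $4nkH\lambda^2/3$. Pinsker's inequality completes the proof. ∎

**Lemma 6.4.** The left side of (1) is at most $\frac1D\sum_{d=0}^{D-1}\mathbb E'\,\Phi_{d+1}$.

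*Proof.* Given everything that happened before round $r$, the action $a_i^r$ is independent of $a^r_{-i}$. The left side of (1) therefore equals
$$\frac1D\sum_{d=0}^{D-1}\mathbb E'\Big[\frac1H\sum_r\sum_bp_i^{r,d}(b)\,y^r(f(b))\Big].$$
The distribution $p_i^{r,d}$ is constant on each block $I$ of depth $d+1$. So the rounds of $I$ contribute at most $\max_b\sum_{r\in I}y^r(b)$ to the inner sum. ∎

**Lemma 6.5.** Under truthful reporting and obedience, player $i$ has expected utility at least
$$\frac1D\sum_{d=0}^{D-1}\mathbb E\,\Phi_d-\sqrt{\frac{8\ln k}B}.$$

*Proof.* As in Lemma 6.4, her expected utility is $\frac1D\sum_d\mathbb E\big[\frac1H\sum_r\langle p_i^{r,d},y^r\rangle\big]$. Fix $d<D$ and a block $I$ of depth $d$, and put $\chi=\sqrt{\ln k/(2B)}$. By Fact 2.5, in every realization,
$$\frac1{|I|}\sum_{r\in I}\langle p_i^{r,d},z_i^r\rangle\ge\max_b\frac1{|I|}\sum_{r\in I}z_i^r(b)-\chi. \tag{3}$$

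Let $X^r(b)=\frac14+\frac12y^r(b)-z_i^r(b)$. Given the earlier rounds and $a^r$, this variable has mean zero and lies in an interval of length one. In particular $\mathbb E\langle p_i^{r,d},X^r\rangle=0$. Hoeffding's lemma, applied round by round, gives $\mathbb E\exp(s\sum_{r\in I}X^r(b))\le e^{s^2|I|/8}$ for all $s>0$. Summing over $b$, applying Jensen's inequality and optimizing $s$ yields
$$\mathbb E\max_b\frac1{|I|}\sum_{r\in I}X^r(b)\le\sqrt{\frac{\ln k}{2|I|}}\le\chi,$$
where we used $|I|\ge B$. Substituting $z_i^r=\frac14+\frac12y^r-X^r$ in (3) and taking expectations, we find
$$\mathbb E\,\frac1{|I|}\sum_{r\in I}\langle p_i^{r,d},y^r\rangle\ge\mathbb E\max_b\frac1{|I|}\sum_{r\in I}y^r(b)-4\chi .$$
Average over $I$ and $d$, and note that $4\chi=\sqrt{8\ln k/B}$. ∎

By the three lemmas, the gain from the deviation $(\tau,f)$ is at most
$$\frac1D\sum_{d=0}^{D-1}\mathbb E[\Phi_{d+1}-\Phi_d]+\sqrt{\frac{8\ln k}B}+\lambda\sqrt{nkH}.$$
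The first term equals $\mathbb E[\Phi_D-\Phi_0]/D\le1/D$. This proves the general bound.

If $\lambda=O(1/n)$ and $k\le\sqrt n$, take $B=\lceil\ln^3n\rceil$ and $D=\lfloor\ln n/(4\ln B)\rfloor$, which is positive for large $n$. Then $H\le n^{1/4}$, and the three terms are $O(\log\log n/\log n)$, $O(1/\log n)$ and $O(n^{-1/8})$. The algorithm makes $nkH$ utility evaluations and does polynomially much other work.

If $k$ is fixed and $\lambda\sqrt n\to0$, let $B=D$ tend to infinity slowly enough that the last term still vanishes. ∎

## Appendix A: Related Work

**Private equilibria and mediation.** The closest work is [KPRU14], which gives two private algorithms for correlated equilibrium. One allows arbitrary types and has error polynomial in $k$. The other is inefficient and has error polylogarithmic in $k$ and $|\mathcal T|$. Theorem 4.1 obtains a guarantee of the second kind for Nash equilibrium, and Theorem 3.1 shows that a guarantee of the first kind is impossible. The algorithms of [RR14, CKRW15] need congestion or aggregative structure, and can be faster or more accurate than ours on those classes. To our knowledge, neither question in the introduction had been answered for general large games. Kalai [Kal04] showed that Bayesian equilibria of suitable large games are approximately stable ex post when types are independent with a common prior. Our guarantees hold for every type profile.

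**Sources of the algorithms.** The stage structure of Algorithm 1 and its analysis through an intermediate game resemble those of the SPoCMAR algorithm of [DGZ22], which builds on R-max [BT02]. Where they fill in unknown values optimistically, we use medians. Halving a set of candidate databases at a median comes from [RR10], and is used in [KPRU14] to answer the queries of no-regret dynamics. Privately selecting a query on which the current hypothesis fails appears in [GRU12]. The additional step here is to solve a fixed-point problem for the medians themselves, which removes the need for convergent dynamics. Deriving joint privacy from a public plan is the billboard argument of [HHR+14], and the final sampling step is the purification argument of [Kal04, AS13]. Algorithm 2 combines the noisy dynamics of [KPRU14] with the learner and telescoping argument of [DDFG24, PR24]. What we add is that the same telescoping controls false reports.

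**Sources of the lower bound.** Embedding a path in a continuous map goes back to [HPV89], and the use of error-correcting codes for this purpose to [Rub16]. The principle that private algorithms cannot single out atypical features of their sample is from [DFH+15].

**What remains open.** Our results do not locate the threshold for private Nash equilibrium between $\log|\mathcal T|\approx n^{1/3}$ and $\log|\mathcal T|=2^{O(n)}$. Nor do they decide whether, for unrestricted types, a weak mediator can achieve error polynomially small in $n$.
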